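# On Economies without Marginal Cost Pricing Equilibria in Infinite Dimensional Dual Banach Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the dual of every infinite dimensional Banach lattice carries an economy, with two consumers and two firms, that has no marginal cost pricing equilibrium in the sense of Clarke's normal cone. Its production sets are weak * closed and satisfy "free disposal" and the Khan-Vohra condition of "bounded marginal rates of substitution," and the usual boundedness and survival assumptions hold. The economy has no approximate equilibrium either, when errors are measured in norm. In $L^2$ the production sets can be taken to be smooth.

## 1. Introduction

The theory of marginal cost pricing rests on two theorems. One says that Pareto optimal allocations can be supported by marginal cost prices. The other says that an equilibrium exists for a given distribution of income. With finitely many commodities neither needs convex production sets; for existence see Beato-Mas-Colell [1], Brown-Heal-Khan-Vohra [8] and Bonnisseau-Cornet [4]. With infinitely many commodities the first survives under an interiority condition, as shown by Khan-Vohra [15] and Bonnisseau-Cornet [5]. This paper is about the second.

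There is a natural candidate for the hypothesis it should require. Khan-Peck [13] proved that "bounded marginal rates of substitution," in the sense of Khan-Vohra [14], force a closed convex production set with free disposal in a Banach space to have interior points. They also observed that, among the four examples of Zame [19], the condition holds only in the one that has an equilibrium. For convex economies, interiority and compactness of the attainable set are indeed the main ingredients of existence; see Bewley [2] and Duffie [10]. However, the counterexamples of [13] show that the interior may exist only in the norm topology, whereas compactness is available in the weak * topology. We ask whether this gap matters once convexity is dropped.

The known existence theorems do not answer this question. Shannon [18] treats a class of infinite horizon economies. Bonnisseau-Meddeb [7] assume that the pricing rule has a closedness property for the weak * topology. Bonnisseau [3] points out that Clarke's normal cone lacks the required continuity and replaces it by a larger cone, an approach continued by Bonnisseau-Fuentes [6]. To our knowledge it has remained open whether these modifications are needed for the conclusion or only for the proof.

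We show that the conclusion itself fails. In the dual of any infinite dimensional Banach lattice we construct an economy that satisfies the hypotheses of the finite dimensional theorem, has bounded marginal rates and a weak * compact attainable set, and has no equilibrium for Clarke's cone. This covers $\ell^p$ for $1\le p\le\infty$, $L^p[0,1]$ for $1<p\le\infty$, and the measures on $[0,1]$. The equilibrium conditions cannot even be met up to a small error in norm, and so the failure persists under small perturbations. In $L^2$ the production sets can be smooth. There, no definition of marginal cost that agrees with the derivative on smooth technologies can restore the theorem.

The construction borrows three ideas. The use of income distribution to rule out cost minimizing allocations comes from Beato-Mas-Colell [1]. The use of a shift goes back to Kakutani's map without fixed points [12]; Lin-Sternfeld [17] obtained Lipschitz maps without approximate fixed points. The regrouping of infinitely many cancelling pairs is the device known as the Eilenberg swindle. The maps of [12] and [17] cannot simply be used as marginal costs, since marginal cost is a gradient and, by compactness, cost attains its minimum. The main work is to build a family of cost functions whose nearly stationary points fall into two separated classes.

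We state the results in Section 2 and construct the economy in Section 3. Section 4 takes up perturbations, the condition of Zame, and finite truncations.

## 2. The Result

Let $X$ be a real Banach lattice. The commodity space is $X^*$, with positive cone $X^*_+$. Prices may lie anywhere in $X^{**}$, so our negative results apply in particular to prices in $X$. The value of $y$ at the price $p$ is written $p(y)$.

For a Lipschitz function $f$ on $X^*$, let
$$Df(y;v)=\limsup_{\tau\downarrow0}\frac{f(y+\tau v)-f(y)}{\tau}.$$
Clarke's generalized gradient $\partial f(y)$ is the set of $q\in X^{**}$ such that
$$q(v)\le\limsup_{y'\to y,\ \tau\downarrow0}\frac{f(y'+\tau v)-f(y')}{\tau}\qquad\text{for all }v.$$
We use three facts from [9, Chapter 2]. First, $\partial(f+g)\subset\partial f+\partial g$. Second, $\partial f$ is the usual subdifferential when $f$ is convex. Third, $f(y')-f(y)=q(y'-y)$ for some generalized gradient $q$ at a point of the segment from $y$ to $y'$ (the mean value theorem).

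Following Goldstein [11], let $\partial_\varepsilon f(y)$ be the weak * closed convex hull of the sets $\partial f(y')$, $\|y'-y\|\le\varepsilon$. We shall also need the following observation.

**(D)** Suppose that $Df(y;v(y))\le\alpha(y)$ on an open set $V$, with $v$ and $\alpha$ Lipschitz. Then $q(v(y))\le\alpha(y)$ for $y\in V$ and $q\in\partial f(y)$. If $V$ contains the closed $\varepsilon$-ball about $y$, then $q(v(y))\le\alpha(y)+C\varepsilon$ for $q\in\partial_\varepsilon f(y)$, where $C$ depends only on the Lipschitz constants.

For the first assertion, note that $Df(y';v(y))\le\alpha(y)+o(1)$ as $y'\to y$, and integrate along segments. The second follows from the first.

An *economy* has a numeraire $e\in X^*_+$ and finitely many firms and consumers. Firm $j$ has the production set
$$Y_j=\{y: f_j(y)\le0\},\qquad f_j\text{ Lipschitz},\qquad f_j(y+\lambda e)=f_j(y)+\lambda\quad(\lambda\in\mathbb R).$$
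Thus $Y_j$ is the closure of its interior. Its boundary is $\{f_j=0\}$, and at a boundary point $y$ its Clarke normal cone is generated by $\partial f_j(y)$. We call the elements of $\partial f_j(y)$ *marginal prices*.

Consumer $i$ has the consumption set $X^*_+$, a utility function $U_i$, an endowment $\omega^i\ge0$, and shares $\theta_{ij}\ge0$ with $\sum_i\theta_{ij}=1$. Given a price $p$ and plans $y^j$, his income is $I_i=p(\omega^i)+\sum_j\theta_{ij}p(y^j)$.

We call the economy *regular* if the following hold.

**(A1)** Each $U_i$ is concave, monotone and weak * continuous, and has no maximum.

**(A2)** Each $Y_j$ is weak * closed, $0\in Y_j$ and $Y_j-X^*_+\subset Y_j$. The set $Y=\sum_jY_j$ satisfies $Y\cap X^*_+=Y\cap(-Y)=\{0\}$.

**(A3)** There is $g\in X_+$, $g\ne0$, such that $q\ge\|q\|g$ for every marginal price $q$ of every firm.

**(A4)** For each $\omega\in X^*$, the set of $(y^j)\in\prod_jY_j$ with $\omega+\sum_jy^j\ge0$ is bounded, and hence weak * compact.

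**(A5)** The numbers $q(y)$, where $f_j(y)=0$ and $q\in\partial f_j(y)$, are bounded below. If $f_j(y^j)=0$ and $p\in\partial f_j(y^j)$ for all $j$, then $I_i>0$ for all $i$.

Condition (A3) is the one studied in [13] and [14], imposed here on every firm. Condition (A5) expresses bounded losses and survival.

For $\varepsilon\ge0$, an *$\varepsilon$-equilibrium* consists of $p\in X^{**}$, bundles $x^i\ge0$ and plans $y^j$ such that, for all $i$ and $j$,

**(E1)** $|f_j(y^j)|\le\varepsilon$, and $\|p-q\|\le\varepsilon$ for some $q\in\partial_\varepsilon f_j(y^j)$;

**(E2)** $p(x^i)\le I_i+\varepsilon$, and $U_i(x)\le U_i(x^i)+\varepsilon$ for every $x\ge0$ with $p(x)\le I_i-\varepsilon$;

**(E3)** $\|\sum_ix^i-\sum_jy^j-\sum_i\omega^i\|\le\varepsilon$.

A $0$-equilibrium is a *marginal cost pricing equilibrium*, with the normalization $p(e)=1$. It is an $\varepsilon$-equilibrium for every $\varepsilon>0$.

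Our main result is

**Theorem 1.** *Let $X$ be an infinite dimensional Banach lattice. Then there is a regular economy on $X^*$ which, for some $\varepsilon>0$, has no $\varepsilon$-equilibrium. It has two consumers, with linear utilities, and two firms, one of whose production sets is a convex cone.*

**Corollary.** *For a Banach lattice $X$ the following are equivalent.*

(i) *$X$ is finite dimensional.*

(ii) *Every regular economy on $X^*$ has a marginal cost pricing equilibrium.*

(iii) *Every regular economy on $X^*$ has an $\varepsilon$-equilibrium for every $\varepsilon>0$.*

*Proof.* Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 1. Under (i), $X^*$ is lattice isomorphic to some $\mathbb R^l$. Consider consumers with continuous, convex, monotone and nonsatiated preferences on $\mathbb R^l_+$, and closed production sets with free disposal that satisfy (A4). The theorem of Bonnisseau-Cornet [4] gives an equilibrium provided that:

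- each firm follows an upper semicontinuous pricing rule with bounded losses and with nonempty compact convex values in the simplex;
- all incomes are positive whenever the firms agree on a price.

By (A2) and (A5), the marginal prices, rescaled to lie in the simplex, meet these requirements. ||

**Remark.** Theorem 1 also excludes equilibria for any pricing rule contained in Clarke's cone. It excludes equilibria in which a surplus of zero value is discarded, since the surplus can be given to a consumer.

The failure is not caused by kinks in the technology.

**Theorem 2.** *Let $X=L^2(\mu)$ be infinite dimensional. Then there is a regular economy on $X^*$, with two consumers and two firms, in which $f_1$ and $f_2$ have Lipschitz Fréchet derivatives and which, for some $\varepsilon>0$, has no $\varepsilon$-equilibrium.*

Nor is it caused by an exceptional choice of the data.

**Theorem 3.** *For the economy constructed for Theorem 1 there is $\gamma>0$ such that no economy obtained from it by the following changes has a $\gamma$-equilibrium:*

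(i) *each endowment is moved by at most $\gamma$ in norm;*

(ii) *a function bounded by $\gamma$ is added to each utility;*

(iii) *a $\gamma$-Lipschitz function, vanishing at $0$ and invariant under translation along $e$, is added to each $f_j$.*

In particular, in $\ell^\infty$ and $L^\infty[0,1]$ the endowments may be taken in the interior of the positive cone.

## 3. The Example

The first firm will have a cost that depends on an output level $t$, a labor variable $s$, and a sequence $w$ of intermediate goods traded with the second firm. Marginal cost pricing makes this cost nearly stationary in $w$. We arrange that its derivative in $s$, which is a premium on the wage, equals $0$ or $1$ at every such point. The premium is $1$ at low output and $0$ at high output. But a high wage creates a high demand for the output, and a low wage a low demand.

### The cost functions

Index the coordinates of $\ell^\infty$ by $n\ge0$, and let $u_n$ be the unit vectors. Put
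$$K=1000,\qquad r=10^{-5},\qquad\langle a\rangle=\min\{\max\{a,0\},1\}.$$
Call $c\in\ell^\infty$ a *target* if it has finite support and $\sum_n|c_n|\le2K$. For a function $\Psi(t,s,w)$, the *rate toward $c$* is
$$\Psi'(t,s,w;c)=\limsup_{\tau\downarrow0}\frac{\Psi(t,s,w+\tau(c-w))-\Psi(t,s,w)}{\tau}.$$

**Lemma.** *There are functions $G$ and $H$ on $\mathbb R\times\ell^\infty$, with $0\le H\le1$, such that $\Psi(t,s,w)=G(t,w)+sH(t,w)$ has the following properties for $0\le s\le r$.*

(i) *$\|w\|\le\Psi\le\|w\|+101$. Moreover $\Psi$ is $10K$-Lipschitz in $t$, and lower semicontinuous in $w$ for coordinatewise convergence.*

(ii) *$H=1$ for $t\le0$ and $H=0$ for $t\ge11$. In each of these ranges $G$ is independent of $t$.*

(iii) *$\Psi'(t,s,w;0)\le22K-\Psi(t,s,w)$.*

(iv) *Given $(t,w)$, let $W=\{(t',w'):|t'-t|\le r,\ \|w'-w\|\le r\}$. Then $H=0$ on $W$, or $H=1$ on $W$, or there is a target $c$ such that $\Psi'(t',s,w';c)\le-1/4$ for all $(t',w')\in W$ and all $s\in[0,r]$.*

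*Proof.* Let $a_0=0$ and $a_n=Ku_n$ for $n\ge1$. For $n\ge0$ let $b_n(t)$ be constant for $t\le2$ and for $t\ge5$, and affine between consecutive integers, with
$$b_n(2)=a_n,\qquad b_n(3)=2Ku_n,\qquad b_n(4)=2Ku_{n+1},\qquad b_n(5)=a_{n+1}.$$
Thus each $b_n$ travels from $a_n$ to $a_{n+1}$, and at the end the origin is vacant. We record three facts.

(P1) Each $b_n(t)$ is a target supported in $\{n,n+1\}$ and is $2K$-Lipschitz in $t$. For $n\ge1$, $\|b_n(t)\|\ge K$.

(P2) The points $a_n$ are at least $K$ apart, and so are the points $b_n(t)$ for fixed $t$.

(P3) If $k\ge1$ and $\|b_n(t)-a_k\|<K/2$, then $b_n(t)=\lambda u_k$ with $\lambda\ge K$. Hence $\|b_n(t)\|=K+\|b_n(t)-a_k\|$.

Only the times $t=3+\theta$, $0\le\theta\le1$, need comment. For $n<m$, the coordinates $n$ and $m+1$ show that $\|b_n-b_m\|\ge2K\max\{1-\theta,\theta\}\ge K$. For $n\ge1$, $\|b_n-a_n\|=K\max\{|1-2\theta|,2\theta\}\ge K/2$. The same bound holds for $\|b_n-a_{n+1}\|$, $n\geq0$, by symmetry. Every other $a_k$ with $k\ge1$ is at distance at least $K$ from $b_n$.

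Let
$$D_0=\|w\|,\qquad D_1=\inf_{n\ge1}\|w-a_n\|,\qquad D_2=\inf_{n\ge0}\|w-b_n(t)\|.$$
By (P2), when $D_1$ or $D_2$ is less than $K/2$, it is locally the distance to a single nearest point. Define
$$G_0=D_0+\langle9-t\rangle\big(2\min\{D_1,30\}+4\min\{D_2,10\}\big),$$
$$G=G_0+r\min\{D_1,40\}+r\min\{D_2,40\}.$$
For $t\le 8$, the graph of $G_0$ is a bowl with a wide dent at each $a_n$, $n\ge1$, and a narrow dent at each $b_n(t)$. Next let
$$h=\max\Big\{\langle3-D_2\rangle,\ \min\{\langle3-|D_1-30|\rangle,\langle K+3-D_0\rangle\}\Big\},\qquad h^*=\langle33-D_1\rangle,$$
$$H=\begin{cases}1-\langle t\rangle+\langle t\rangle h,&t\le6,\\ (7-t)h+(t-6)h^*,&6\le t\le7,\\ \langle11-t\rangle h^*,&t\ge7.\end{cases}$$

Property (ii) and the bounds in (i) are immediate. The Lipschitz constant in $t$ is at most $100+(4+r)2K+r(2K+1)<10K$.

As functions of $w$, $\Psi-G_0$ is $3r$-Lipschitz and $\Psi-D_0$ is $7$-Lipschitz. Both are constant on $\{\|w\|>3K\}$. Hence $\Psi'(t,s,w;0)\le-\|w\|+21K$, which gives (iii).

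To prove lower semicontinuity, fix $t$ and $s$. The function $\Psi$ is a continuous function of the three quantities $D_0$, $\min\{D_1,40\}$ and $\min\{D_2,40\}$. It is nondecreasing in each, because $H$ is $1$-Lipschitz in each and $s\le r$.

Let a net $w_\alpha$ converge coordinatewise to $w$, with $\Psi(t,s,w_\alpha)\le\beta$. The net is bounded, so we may assume that the three quantities converge along it. The limit of $\|w_\alpha\|$ is at least $\|w\|$. If the other two limits are also at least their values at $w$, then $\Psi(t,s,w)\le\beta$.

Otherwise, for $i=1$ or $i=2$, there are points $c_\alpha$ of the family defining $D_i$ such that
$$\limsup\|w_\alpha-c_\alpha\|<\min\{D_i(w),40\}.$$
No single point can occur cofinally, since the norm is lower semicontinuous. So the indices of the $c_\alpha$ tend to infinity. It follows that $c_\alpha\to0$ coordinatewise and that eventually $\|c_\alpha\|\ge K$. Hence $\|w\|\le40$, and eventually $\|w_\alpha\|\ge K-40$. Therefore $\Psi(t,s,w)\le141<K-40\le\beta$. This proves (i).

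It remains to prove (iv). The interval $[t-r,t+r]$ lies in one of the periods
$$\mathrm I=(-\infty,2],\quad\mathrm{II}=[1,6],\quad\mathrm{III}=[5,8],\quad\mathrm{IV}=[7,10],\quad\mathrm V=[9,\infty).$$
Fix such a period. In period I we have $D_2=\min\{D_0,D_1\}$, and in periods III to V we have $D_2=D_1$. The conditions on the $D_i$ below refer to their values at $(t,w)$. On $W$ they differ from these values by less than $0.03$.

For $(t',w')\in W$ and a target $c$, put $\xi=\|w'-c\|$. The rate of each $D_i$ toward $c$ is at most $\xi$. By convexity, the rate of $\|\cdot-b\|$ toward $c$ is at most $\|c-b\|-\|w'-b\|$. This gives the following bounds, throughout $W$, for the rate of $G_0$.

(a) *Periods I to III, with $1\le D_2\le9$.* Take for $c$ the nearest $b_n(t)$. Since $\|c-b_n(t')\|\le0.02$, the rate is at most $3\xi+4(0.04-\xi)=0.16-\xi$.

(b) *Periods I to III, with $D_2\ge11$ and $1\le D_1\le29$.* Take the nearest $a_n$. The rate is at most $\xi-2\xi=-\xi$.

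(c) *$D_0\ge1$, and either the period is V, or $D_2\ge11$ and $D_1\ge31$.* Take $c=0$. The rate is $-\xi$.

(d) *Periods I to III, with $D_2\ge11$, $29\le D_1\le31$ and $D_0\ge K+1$.* Take the nearest $a_n$. The term in $D_1$ does not increase, and the term in $D_2$ is locally constant. The rate is at most $K-\|w'\|\le r-1$.

(e) *Period I or III, with $9\le D_2\le11$.* Take the nearest $b_n(t)$, which is stationary in these periods. The term in $D_2$ does not increase. If $c=a_k$ with $k\ge1$, the other terms behave as in (b). If $c=0$, they behave as in (c). The rate is at most $-\xi$.

In all five cases $\xi\ge1-r$, so the rate of $G_0$ is less than $-1/2$. The rate of $\Psi-G_0$ toward a target is at most $3r\cdot5K=0.15$. Thus the third alternative of (iv) holds in each case.

Suppose now that none of (a) to (e) applies. In period V this means $D_0<1$, and then $H=0$ on $W$. In period IV we have $H=h^*$. Either $D_1<31$ and $H=1$ on $W$, or $D_0<1$ and $H=0$ on $W$.

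In periods I to III, five possibilities remain.

1. $D_2<1$. Then $h=1$ on $W$. In period III also $h^*=1$ on $W$.

2. $D_2\ge11$, $29<D_1<31$ and $D_0<K+1$. Then $h=h^*=1$ on $W$.

3. $D_2\ge11$ and $D_0<1$. The period is II or III, and $h=h^*=0$ on $W$.

4. $D_2\ge11$ and $D_1<1$. The period is II, and $h=0$ on $W$.

5. $9<D_2<11$. The period is II. If $|D_1-30|\ge4$, then $h=0$ on $W$. If not, the nearest points $b=b_n(t)$ and $a=a_k$ satisfy $15<\|b-a\|<45$. By (P3), $\|b\|>K+15$. Hence $D_0>K+4$, and again $h=0$ on $W$.

In the first two possibilities $H=1$ on $W$, and in the last three $H=0$ on $W$. ||

### The economy

Every infinite dimensional Banach lattice contains a sequence of pairwise disjoint positive unit vectors. Let $\pi_0,\pi_1,\dots$ be such a sequence in $X$. Choose $\varphi_k\in X^*_+$ with $\|\varphi_k\|=\varphi_k(\pi_k)=1$. The formula $e_k(p)=\sup_m\varphi_k(p\wedge m\pi_k)$, for $p\in X_+$, defines a positive functional below $\varphi_k$. Thus
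$$e_k\in X^*_+,\qquad\|e_k\|=1,\qquad\pi_k(e_k)=1,\qquad\pi_l(e_k)=0\quad(l\ne k).$$

Write $y_k=\pi_k(y)$. Good $0$ is the numeraire, so $e=e_0$. Good $1$ is a consumption good, good $2$ is labor, and the others are intermediate goods. Let
$$\pi=\pi_0+\pi_1+\pi_2,\qquad Ry=y-y_0e_0-y_1e_1-y_2e_2,$$
$$\nu(y)=\|(Ry)^+\|,\qquad N(y)=|y_1|+|y_2|+\nu(y).$$
Since $\|v^+\|=\sup\{p(v):p\in X_+,\ \|p\|\le1\}$, the functions $\nu$ and $N$ are sublinear and weak * lower semicontinuous.

Put $M=10^{10}$, $\delta=10^{-8}$ and $\eta=10^{-15}$. For $y\in X^*$ and $w\in\ell^\infty$ define
$$t(y)=20y_1-24,\qquad s(y)=r\Big\langle\frac12+\frac{y_2+1}{r\delta}\Big\rangle,$$
$$d(y,w)=\sup_{n\ge0}\max\{y_{2n+3}-w_n,\ y_{2n+4}+w_n,\ 0\},\qquad\sigma(y)=\sup_{n\ge0}(y_{2n+3}+y_{2n+4})^+,$$
$$\Phi(y)=\min_{w\in\ell^\infty}\{\Psi(t(y),s(y),w)+Md(y,w)\},\qquad\Theta(y)=\big(\Phi(y)-101\langle2y_2+1\rangle\big)^+.$$
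The expression in braces is at least $\|w\|$. It is jointly lower semicontinuous for the weak * topology in $y$ and coordinatewise convergence in $w$. Balls of $\ell^\infty$ are compact in the latter topology. Hence the minimum is attained and $\Phi$ is weak * lower semicontinuous. We call any $w$ attaining it a *minimizer at $y$*.

With $\psi(a)=\max\{a/2,3a\}$, the two firms are given by
$$f_1(y)=\pi(y)+\eta N(y)+\delta\Theta(y),$$
$$f_2(y)=y_0+\psi(y_1)+\psi(y_2)+\eta\nu(y)+\delta M\sigma(y).$$
The function $f_2$ is sublinear, so $Y_2$ is a convex cone.

There are two consumers, $i=0,1$, with $U_i(x)=x_i$. Consumer $0$ owns both firms and has $\omega^0=3e_0$. Consumer $1$ has $\omega^1=e_2$.

**Claim 1.** Each $f_j$ is Lipschitz and weak * lower semicontinuous, and
$$f_j(0)=0,\qquad f_j(y+\lambda e_0)=f_j(y)+\lambda,\qquad f_j\ge\pi+\eta N.\tag{1}$$
For any $y$ and $\varepsilon\ge0$, every $q\in\partial_\varepsilon f_j(y)$ satisfies
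$$q(e_0)=1,\qquad q(Rx)\ge-\eta\pi(x)\ \text{ for }x\ge0,\qquad q\ge\pi/3.\tag{2}$$
If $j=1$, it also satisfies
$$0.99\le q(e_1)\le1.01,\qquad0.99\le q(e_2)\le2.01.\tag{3}$$

*Proof.* The first assertions follow from the definitions, together with $\Phi(0)\le101$ and $\psi(a)\ge a+|a|/2$.

The slopes of $\delta\Theta$ along $e_1$ are at most $200K\delta=0.002$ in absolute value. Its slopes along $e_2$ lie between $-202\delta$ and $1$. This gives (3). For $j=2$, both $q(e_1)$ and $q(e_2)$ lie in $[1/2,3]$.

Let $x\ge0$. A move in the direction $-Rx$ fixes the coordinates $0,1,2$ and raises no other coordinate. So it does not increase $\Theta$ or $\sigma$. It increases $\nu$ at a rate at most
$$\|(-Rx)^+\|\le\|x_0e_0+x_1e_1+x_2e_2\|\le\pi(x).$$
Hence $q(Rx)\ge-\eta\pi(x)$, and
$$q(x)=\sum_{k\le2}x_kq(e_k)+q(Rx)\ge(1/2-\eta)\pi(x).\qquad||$$

For a target $c$, put $\hat c=\sum_nc_n(e_{2n+3}-e_{2n+4})$. Then $R\hat c=\hat c$ and $\|\hat c\|\le4K$.

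**Claim 2.** Let $c$ be a target and $w$ a minimizer at $y$. Then
$$D\Phi(y;\hat c-Ry)\le\Psi'(t(y),s(y),w;c)-Md(y,w),\tag{4}$$
$$D\Phi(y;-Ry)\le22K-\Phi(y),\tag{5}$$
$$Df_1(y;\hat c-Ry)\le\eta\|\hat c\|+\delta\,D\Phi(y;\hat c-Ry)\quad\text{if }y_2<-1/2,\tag{6}$$
$$Df_2(y;-\hat c-Ry)\le\eta\|\hat c\|-\delta M\sigma(y).\tag{7}$$

*Proof.* These directions fix the coordinates $0,1,2$. For $0<\tau<1$,
$$d\big(y+\tau(\hat c-Ry),\ w+\tau(c-w)\big)=(1-\tau)d(y,w).$$
Using $w+\tau(c-w)$ in the definition of $\Phi$ gives (4). The case $c=0$ and part (iii) of the Lemma give (5).

Along the direction $\pm\hat c-Ry$, the function $\nu$ is at most $(1-\tau)\nu(y)+\tau\|\hat c\|$, and $\sigma$ equals $(1-\tau)\sigma(y)$. Since $\Theta=\Phi$ where $y_2<-1/2$, (6) and (7) follow. ||

**Claim 3.** The economy is regular.

*Proof.* Condition (A1) is clear. Marginal prices are bounded in norm, so (2) gives (A3).

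By (2) and the mean value theorem each $f_j$ is monotone, which is free disposal. If $y\in Y_j$, then $\pi(y)\le0$ by (1). Equality forces $N(y)=0$ and $y_0=0$, and hence $y\le0$. Therefore $\pi\le0$ on $Y=Y_1+Y_2$, with equality only at points of $-X^*_+$. This gives $Y\cap X^*_+=Y\cap(-Y)=\{0\}$, and (A2) follows.

For (A4), suppose that $f_1(y)\le\beta$, $f_2(z)\le\beta$ and $y+z+\omega\ge0$, where $\beta\ge0$. By (1),
$$\eta\,(N(y)+N(z))\le2\beta+3\|\omega\|.$$
Also $y_0\le\beta+N(y)$, so $\|y^+\|\le\beta+2N(y)$, and likewise for $z$. Finally $y^-\le z^++|\omega|$ and $z^-\le y^++|\omega|$. Thus, for a constant $C_0$,
$$\|y\|+\|z\|\le C_0(\beta+\|\omega\|).\tag{8}$$

For (A5), sublinearity gives $q(y)=f_2(y)$ for $q\in\partial f_2(y)$. We show that
$$q(y)\ge f_1(y)-2\qquad\text{for }q\in\partial f_1(y).\tag{9}$$
Write $q=\pi+\eta q'+\delta q''$ with $q'\in\partial N(y)$ and $q''\in\partial\Theta(y)$. Then $q'(y)=N(y)$ and $q''(e_0)=0$.

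By part (ii) of the Lemma, $q''(e_1)=0$ unless $1\le y_1\le2$. By the definitions of $s$ and $\Theta$, $q''(e_2)=0$ unless $-1.1\le y_2\le0$. The slopes found in Claim 1 therefore give
$$\delta\,|y_1q''(e_1)+y_2q''(e_2)|\le0.004+1.1.$$
Since $0\le\Theta\le\Phi$, (5) implies $D\Theta(y;-Ry)\le22K-\Theta(y)$ for all $y$. By (D), $q''(Ry)\ge\Theta(y)-22K$. Adding these estimates proves (9).

Consequently, when both firms have the marginal price $p$ at boundary plans, $I_0\ge3-2>0$ and $I_1=p(e_2)>0$. ||

**Claim 4.** For small $\varepsilon>0$ there is no $\varepsilon$-equilibrium.

*Proof.* Suppose there is one, with price $p$, bundles $x^0,x^1$, and plans $y$ for firm 1 and $z$ for firm 2. Put $x=x^0+x^1$. Take $q\in\partial_\varepsilon f_1(y)$ and $q^*\in\partial_\varepsilon f_2(z)$ within $\varepsilon$ of $p$.

By (8), (E1) and (E3), all these vectors are bounded uniformly for $\varepsilon\le1$. The constants in the terms $O(\varepsilon)$ below therefore depend only on the economy.

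*Step 1: the markets for goods 1 and 2.* If $I_i\ge\varepsilon$, apply (E2) to the bundle $(I_i-\varepsilon)e_i/p(e_i)$. This gives $I_i\le x^i_iq(e_i)+O(\varepsilon)$, an inequality that is trivial if $I_i<\varepsilon$. Combining it with the budget constraint,
$$\sum_{k\le2}x^i_kq(e_k)+q(Rx^i)\le I_i+O(\varepsilon)\le x^i_iq(e_i)+O(\varepsilon).\tag{10}$$
In particular $q(Rx)\le O(\varepsilon)$. Since $R\omega^i=0$, (E3) now shows that for every target $c$,
$$q(\hat c-Ry)+q^*(-\hat c-Rz)\ge-O(\varepsilon).\tag{11}$$

By (1), (E1) and (E3), $\pi(x)\le4+O(\varepsilon)$. Use this with (2) and (3) in (10), and recall that $I_1=p(e_2)$. For small $\varepsilon$ we obtain
$$x^0_1+x_2\le5\eta,\qquad|x^1_1q(e_1)-q(e_2)|\le5\eta.$$
If $|z_k|>\varepsilon$ for $k=1$ or $k=2$, then $q^*(e_k)$ is $1/2$ or $3$. This is incompatible with (3) and $\|q-q^*\|\le2\varepsilon$. Hence $|z_1|,|z_2|\le\varepsilon$, and (E3) and (3) give
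$$|y_2+1|\le6\eta,\qquad|y_1-q(e_2)|\le0.05.\tag{12}$$

Let $V$ be the open ball of radius $2\varepsilon$ about $y$. Since $r\delta/2=50\eta$, the function $s$ is affine on $V$, with slope $1/\delta$ along $e_2$. Moreover $\Theta=\Phi$ on $V$, and (6) holds there.

*Step 2: location of the minimizers.* Take $c=0$ in (11), and apply (D) to (5), (6) and (7). This gives
$$\Phi(y)+M\sigma(z)\le22K+O(\varepsilon).$$
Since $x\ge0$, (E3) implies $\sigma(-y)\le\sigma(z)+2\varepsilon$.

Define $w\in\ell^\infty$ by $w_n=y_{2n+3}$. If $w'$ is a minimizer at some $y'\in V$, then $Md(y',w')\le\Phi(y')$ and
$$y'_{2n+3}-d(y',w')\le w'_n\le y'_{2n+3}+d(y',w')+\sigma(-y').$$
Therefore $\|w'-w\|\le22K/M+O(\varepsilon)<r$. Let $W$ be the neighborhood of $(t(y),w)$ in part (iv) of the Lemma. We have shown that $(t(y'),w')\in W$ for every $y'\in V$ and every minimizer $w'$ at $y'$.

*Step 3: the prices of the intermediate goods.* Suppose that the third alternative of (iv) holds, with target $c$. By (4), (6) and (D),
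$$q(\hat c-Ry)\le4K\eta-\delta/4+O(\varepsilon).$$
By (7) and (D),
$$q^*(-\hat c-Rz)\le4K\eta+O(\varepsilon).$$
As $8K\eta<\delta/4$, this contradicts (11). Hence $H$ has a constant value $\bar H\in\{0,1\}$ on $W$.

*Step 4: the wage.* Let $y'$ and $y'+\tau e_2$ lie in $V$. Use a minimizer at each of these points in the definition of $\Phi$ at the other. By Steps 2 and 3,
$$\Phi(y'+\tau e_2)-\Phi(y')=\tau\bar H/\delta.$$
Hence $q(e_2)=1-\eta+\bar H$, and (12) gives $|y_1-1-\bar H|<0.1$.

If $\bar H=0$, then $t(y)<0$, so $H(t(y),w)=1$. If $\bar H=1$, then $t(y)>11$, so $H(t(y),w)=0$. Both cases contradict $H(t(y),w)=\bar H$. ||

Claims 3 and 4 prove Theorem 1.

### The smooth version

*Proof of Theorem 2.* Start from the economy above. Let $\phi_j=f_j-\pi\ge0$, and let $C$ be a Lipschitz constant for both functions. For $\lambda>0$ define
$$\phi_j^\lambda(y)=\sup_v\inf_{v'}\Big\{\phi_j(y+v+v')+\frac{\|v'\|^2}{2\lambda}-\frac{\|v\|^2}{\lambda}\Big\},\qquad f_j^\lambda=\pi+\phi_j^\lambda.$$
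The infimum may be restricted to $\|v'\|\le2C\lambda$ and the supremum to $\|v\|\le C\lambda$.

Lasry-Lions [16] show that on a Hilbert space this operation turns a bounded uniformly continuous function into one with a Lipschitz Fréchet derivative, the constant depending only on $\lambda$. The operation is local here, so their result applies to $\phi_j$ after truncation at arbitrarily high levels.

Balls are weakly compact, so the inner infimum is weakly lower semicontinuous in $y$. Hence so is $\phi_j^\lambda$. It is also $C$-Lipschitz and invariant along $e_0$. Taking first $v'=-v$ and then $v=0$ shows that
$$\max\{0,\ \phi_j-C^2\lambda/2\}\le\phi_j^\lambda\le\phi_j,\tag{13}$$
and that $\phi_j^\lambda>0$ wherever $\phi_j>0$.

Fix $y$ and a direction $v_0$. Let $\alpha$ be the maximum of $q(v_0)$ over $q\in\partial_{4C\lambda}\phi_j(y)$. By the mean value theorem,
$$\phi_j(y'+\tau v_0)\le\phi_j(y')+\alpha\tau$$
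for $\|y'-y\|\le3C\lambda$ and small $\tau>0$. Hence $\phi_j^\lambda(y+\tau v_0)\le\phi_j^\lambda(y)+\alpha\tau$. Since $v_0$ is arbitrary, separation gives
$$\nabla f_j^\lambda(y)\in\partial_{4C\lambda}f_j(y).\tag{14}$$

Replace each $f_j$ by $f_j^\lambda$. Free disposal and (A3) follow from (2) and (14). We have $f_j^\lambda(0)=0$ and $f_j^\lambda\ge\pi$, with equality only where $N=0$. So the rest of (A2) follows as in Claim 3. Condition (A4) follows from (8) and (13). By (9), the sublinearity of $f_2$, (13) and (14), total losses are at most $2+O(\lambda)$. With (3), this gives (A5) for small $\lambda$.

Finally, let $\varepsilon$ be as in Claim 4. For small $\lambda$, (13) and (14) show that an $(\varepsilon/2)$-equilibrium of the new economy is an $\varepsilon$-equilibrium of the old one. Hence there is none. ||

## 4. The Condition of Zame

The examples of nonexistence in Zame [19] violate his bound on the marginal efficiency of production. Khan-Peck [13] observed that they violate the Khan-Vohra condition as well. In the space of measures our economy can be made to satisfy both. This is a consequence of its stability, which we prove first.

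*Proof of Theorem 3.* Take $\gamma\le\min\{1/3,\,1/(2C_0)\}$, and consider a $\gamma$-equilibrium of a perturbed economy. Its plans satisfy
$$|f_1(y)|,\ |f_2(z)|\le\gamma(1+\|y\|+\|z\|).$$
By (8) they are bounded independently of $\gamma$, so both values are $O(\gamma)$.

The price is within $2\gamma$ of $\partial_\gamma f_1(y)$ and of $\partial_\gamma f_2(z)$, and is therefore bounded. Incomes, utilities and the total endowment differ from those of the original economy by $O(\gamma)$. We thus have an $O(\gamma)$-equilibrium of the original economy. For small $\gamma$ this contradicts Claim 4. ||

Zame's condition on a production set $Y$ asks for a constant $B$ with the following property. If $y\in Y$ and $0\le a\le y^-$, then there is $b$ such that
$$0\le b\le y^+,\qquad\|b\|\le B\|a\|,\qquad y+a-b\in Y.$$

Let $X=C[0,1]$, let $\mathbf 1$ be the constant function, and take $\gamma$ as in the preceding proof. Add $\gamma(\mathbf 1-\pi)$ to $f_1$ and $f_2$.

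**Claim 5.** The resulting economy is regular and has no $\gamma$-equilibrium. All its marginal prices satisfy $\gamma\mathbf 1\le q\le C\mathbf 1$ for a constant $C$, and both production sets satisfy Zame's condition.

*Proof.* We have $0\le\pi\le\mathbf 1$, and $\mathbf 1-\pi$ vanishes at $e_0,e_1,e_2$. So Theorem 3 applies. The bounds on marginal prices follow from (2), from $\gamma\le1/3$, and from their boundedness in norm. These bounds give (A3) and free disposal.

Let $\pi'=\pi+\gamma(\mathbf 1-\pi)\ge\gamma\mathbf 1$. On the aggregate production set, $\pi'+\eta N\le0$. This excludes nonzero positive vectors. If $y$ and $-y$ both belong to that set, then $N(y)=N(-y)=\pi'(y)=0$, so $y=0$. Thus (A2) holds. Condition (A4) follows from (8) and $C_0\gamma\le1/2$. Condition (A5) persists because adding a linear function does not change $q(y)-f_j(y)$.

Now let $y$ belong to one of the new production sets, and let $0\le a\le y^-$. If $\gamma\|y^+\|\le C\|a\|$, take $b=y^+$. Then $y+a-b\le0$. Otherwise take the multiple $b$ of $y^+$ with $\gamma\|b\|=C\|a\|$. Every marginal price satisfies $q(a-b)\le0$, so $y+a-b$ is feasible by the mean value theorem. Hence $B=C/\gamma$ will do. ||

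Existence theorems in infinite dimensions are often proved, following Bewley [2], by taking limits of equilibria of finite truncations. We close by locating those equilibria. Return to the economy of Section 3, for any infinite dimensional $X$, and restrict it to the span $E_m$ of $e_0,\dots,e_{2m+4}$. With the induced order, $E_m$ is $\mathbb R^{2m+5}$.

**Claim 6.** For every $m\ge0$ the truncated economy has a marginal cost pricing equilibrium. In every such equilibrium, the plan of the first firm satisfies $y_{2m+3}\ge K$.

*Proof.* The estimates on marginal prices in Section 3 came from directional derivatives. For points of $E_m$, all the directions used lie in $E_m$, except possibly those involving the target in Step 3. So the truncated economy is regular, and it has an equilibrium by the Corollary.

At such an equilibrium, the proof of Claim 4 gives a contradiction unless the target $c$ of Step 3 has a nonzero coordinate beyond the $m$-th. In cases (a) to (e) of the Lemma, a nonzero target is one of the points $a_n$ or $b_n(t)$, and it lies within $31$ of $w$. Here $w_n=0$ for $n>m$.

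The only possibility is $c=b_m(t)$ with $3<t<4$ and $c_{m+1}\le31$. Then $c_m\ge2K-31$, and so $y_{2m+3}=w_m\ge2K-62$. ||

Thus every truncation reaches equilibrium only by using its last pair of intermediate goods on a large scale, and the full economy has no last pair. The construction depends on two firms trading infinitely many such goods. It does not decide whether equilibria exist with a single firm, or under further restrictions on how the goods interact.
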